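# ADAPTIVE LINEAR FILTERING WITH CONVEX CONSTRAINTS: ONE PROJECTION PER SET, NO CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study LMS filtering of stationary mixing processes under finitely many compatible closed convex constraints, one of which is bounded. The algorithm projects once per sample onto each set and never onto their intersection. For a constant step-size $\mu$, its asymptotic mean-square deviation and additional error are $O(\mu)$, with explicit constants that depend on the sets only through the size of the bounded one. Its mean-square distance to the feasibility set is $O(\mu^2)$. Neither a regular intersection nor Lagrange multipliers are required. These bounds hold for the current iterate when a capped gain and a vanishing leakage are used, and in time average without either device. By contrast, if the inner projection loop of Combettes and Bondon is truncated at any length prescribed in terms of $\mu$, the deviation can decay arbitrarily slowly with $\mu$.

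## INTRODUCTION

Prior knowledge about an adaptive filter can often be expressed by convex constraints, and the usual way to enforce them is to follow each LMS update by a projection. For mixing data, Krieger and Masry [11] analyzed this scheme on a hypercube and on a ball. Combettes and Bondon [4] treated every compact convex set. They obtained asymptotic mean-square errors of order $\mu$ for a constant step-size $\mu$, and almost sure convergence for vanishing step-sizes. With several constraints, their method computes the projection onto the intersection by an infinite inner loop. They left open what happens when only a few inner iterations can be afforded.

Later analyses for dependent data, such as [1, 9, 22], also project exactly onto the whole feasibility set. Methods that activate the sets separately have been developed under geometric hypotheses. The random projection methods of [15, 18] use linear regularity, which means that the distance to the intersection is at most a multiple of the distances to the individual sets. The stochastic splitting methods of [5, 13, 21] assume that Lagrange multipliers exist. The best strongly convex rates there, which are of the order of the step-size [13, 21], also require conditionally unbiased gradients. Both geometric hypotheses can fail for two tangent disks. Without them, qualitative convergence results are available for deterministic Douglas–Rachford splitting [17] and for hybrid steepest descent with vanishing steps [20]. We know of no earlier $O(\mu)$ deviation bound in this generality, even for independent data.

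In this paper, we prove such a bound with one projection per set and per sample, under the mixing conditions of [4]. The only requirements on the closed convex sets are that they intersect and that one of them be bounded. The constant depends neither on their number nor on the way they meet. The bound holds for the current iterate of a safeguarded algorithm, and in time average for the unmodified one. We also show that no prescribed truncation of the inner loop of [4] achieves it.

The underlying iteration is the three-operator splitting of Davis and Yin [6], first used with stochastic gradients in [21]. The leakage is a viscosity term in the sense of [10, 14], and we compare consecutive iterates as in [19]. Time averaging without multipliers appears in [17], minimal faces in [3], and interpolation between noisy and averaged trajectories in [22]. The point of our analysis is that the projection residuals have asymptotically zero mean, and that this fact can replace a constraint qualification.

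## NOTATIONS AND ASSUMPTIONS

Let $(X_k,Y_k)_{k\in\mathbb Z}$ be a strictly stationary process in $\mathbb R^2$. Set $\underline X_k=[X_k,\dots,X_{k-N+1}]^t$ and $\mathcal F_k=\sigma(X_l,Y_l:l\le k)$. The matrix $R=\mathsf E\underline X_0\underline X_0^t$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_N$. Define

$$\Theta_k(w)=\tfrac12(w^t\underline X_k)^2-Y_kw^t\underline X_k,\qquad \Theta=\mathsf E\Theta_0,\qquad \xi_k=\nabla\Theta_k-\nabla\Theta. \tag{1}$$

The sets $S_0,\dots,S_m\subset\mathbb R^N$, with $m\ge1$, are closed and convex, and their projectors are $P_0,\dots,P_m$. Throughout, we assume that, for some $L>0$,

$$S=\bigcap_{i=0}^mS_i\neq\emptyset\qquad\text{and}\qquad(\forall w\in S_0)\ \ \|w\|\le L. \tag{2}$$

If no constraint set is bounded, any known ball containing the optimal filter can serve as $S_0$. The minimizer of $\Theta$ over $S$ is $w^*$, and $g=\nabla\Theta(w^*)$. Thus $\langle g,x-w^*\rangle\ge0$ for $x\in S$. The distance to a set $A$ is denoted by $d_A$. Put

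$$U_k=L\|\underline X_k\|^2+|Y_k|\,\|\underline X_k\|,\qquad G_k=U_k+\mathsf EU_0. \tag{3}$$

For $\|w\|\le L$ we have $\|\nabla\Theta_k(w)\|\le U_k$ and $\|\xi_k(w)\|\le G_k$. Let $(\alpha_i)$ and $(\rho_i)$ be the strong mixing and maximal correlation coefficients of $(X_k,Y_k)$. Each condition below is implied by the assumption with the same number in [4].

**Assumption 1.** For some $\delta>0$, $\sum_i\alpha_i^{\delta/(2+\delta)}<+\infty$ and $\mathsf EG_0^{2+\delta}<+\infty$.

**Assumption 2.** $\sum_i\rho_i<+\infty$ and $\mathsf EG_0^2<+\infty$.

Under either one, every centered real process $\zeta_k=h(\underline X_k,Y_k)$ dominated by a multiple of $G_k$ satisfies

$$\sum_{j\ge1}\mathsf E\big(G_0\,|\mathsf E(\zeta_j|\mathcal F_0)|\big)<+\infty. \tag{4}$$

Indeed, the $j$th term is the covariance of $\zeta_j$ and $G_0\operatorname{sign}\mathsf E(\zeta_j|\mathcal F_0)$. For $j\ge N$, it is $O(\alpha_{j-N+1}^{\delta/(2+\delta)})$ in the first case, by Davydov's inequality [7], and $O(\rho_{j-N+1})$ in the second. Applying (4) to the coefficients of the affine map $\xi_k$ shows that the following quantities are finite:

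$$H_j=\sup_{\|w\|\le L}\|\mathsf E(\xi_j(w)|\mathcal F_0)\|,\qquad\Gamma=\sum_{j\ge1}\mathsf EG_0H_j,\qquad K=3\mathsf EG_0^2+6\Gamma. \tag{5}$$

The constants $\Gamma$ and $K$ depend only on $L$ and on the law of the data. All propositions are proved in the last section.

## DETERMINISTIC STEP

Equip $\mathcal H=(\mathbb R^N)^m$ with the scalar product $\frac1m\sum_i\langle z_i,z_i'\rangle$, and identify $\mathbb R^N$ isometrically with the diagonal of $\mathcal H$. With $C=S_1\times\dots\times S_m$, we then have $S=S_0\cap C$. The projector of $\mathcal H$ onto $S_0$ is $Qz=P_0(\frac1m\sum_iz_i)$. For $z\in\mathcal H$ and $a\in\mathbb R^N$, set

$$w=Qz,\qquad p=P_C(2w-z-a),\qquad s=w-p,\qquad T(z,a)=z-s. \tag{6}$$

For $\mu>0$ and $\eta\in[0,1]$, set

$$\Phi(z,a)=(1-\eta)T(z,a)+\frac{\eta}{1+\mu}Qz. \tag{7}$$

**Proposition 1.**

(i) $\Phi$ is nonexpansive in $a$.

(ii) If $A$ is symmetric with eigenvalues in $[0,2]$ and $h\in\mathbb R^N$, then $z\mapsto\Phi(z,AQz-h)$ has Lipschitz constant $1-\eta\mu/(1+\mu)$.

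(iii) For every $x\in S$,

$$\begin{aligned}\|\Phi(z,a)-x\|^2\le{}&\|z-x\|^2-\eta\|z-w\|^2+4L^2\eta\mu\\&-(1-\eta)\big(\|s\|^2-2\langle s,a\rangle+2\langle a,w-x\rangle\big).\qquad\square\end{aligned}\tag{8}$$

In general, $d_S(w)$ is not bounded by a multiple of the residual $\|w-p\|$. Such a bound does hold for random residuals whose mean tends to zero.

**Proposition 2.** There is a constant $\kappa$, depending only on the sets, with the following property. Let $(w^n,p^n)$ be random points of $S_0\times C$ such that $\sup_n\mathsf E\|w^n-p^n\|^2<+\infty$ and $\mathsf E(w^n-p^n)\to0$. Then $d_S(\mathsf Ew^n)\to0$ and

$$\limsup_n\mathsf Ed_S^2(w^n)\le\kappa^2\limsup_n\mathsf E\|w^n-p^n\|^2.\qquad\square \tag{9}$$

## STOCHASTIC ALGORITHM

Fix a deterministic $z_0\in\mathcal H$, step-sizes $\mu_k>0$, and leakages $\eta_k\in[0,1]$. For $k\in\mathbb N$ and $1\le i\le m$, iterate

$$\begin{aligned}
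w_k&=P_0\Big(\tfrac1m\textstyle\sum_iz_{i,k}\Big),\\
a_k&=\gamma_k(w_k^t\underline X_k-Y_k)\underline X_k,\\
p_{i,k}&=P_i(2w_k-z_{i,k}-a_k),\\
z_{i,k+1}&=(1-\eta_k)(z_{i,k}+p_{i,k}-w_k)+\frac{\eta_k}{1+\mu_k}w_k.
\end{aligned}\tag{10}$$

The filter is $w_k$. Each sample costs one projection onto each set and $O(mN)$ further operations. The gain is either *plain*, $\gamma_k=\mu_k$, or *capped*, $\gamma_k=\min\{\mu_k,2/\|\underline X_k\|^2\}$. In both cases,

$$0\le\mu_k-\gamma_k\le\mu_k^2\|\underline X_k\|^2/2. \tag{11}$$

If $m=1$, $S_0=S_1$, $z_0\in S$, $\eta_k=0$, and the gain is plain, then (10) is the projected LMS algorithm of [4].

For a constant step-size we consider two modes. Each has its own way $\mathsf E_n$ of measuring a random sequence $V=(V_k)$.

- **Mode I (current iterate).** The gain is capped, $\eta_k=(k+2)^{-1/2}$, and $\mathsf E_nV=\mathsf EV_n$.
- **Mode II (time average).** The gain is plain or capped, $\eta_k=0$, and $\mathsf E_nV=\frac1n\sum_{k<n}\mathsf EV_k$.

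Write $e_k=w_k-w^*$. Our main result is the following.

**Proposition 3.** Take any sets satisfying (2), let Assumption 1 or Assumption 2 hold, and let $\mu_k=\mu\in\,]0,2/\lambda_N]$. Then, in either mode,

$$\limsup_n\mathsf E_n\|e\|^2\le\frac{K}{2\lambda_1}\,\mu \tag{12}$$

and

$$\limsup_n\mathsf E_nd_S^2(w)\le3\kappa^2K\mu^2.\qquad\square \tag{13}$$

**Proposition 4.** Under the same hypotheses, let $\epsilon_k=|Y_k-w_k^t\underline X_k|^2-|Y_k-w^{*t}\underline X_k|^2$. Then, in either mode,

$$-2\Gamma\mu\le\liminf_n\mathsf E_n\epsilon\le\limsup_n\mathsf E_n\epsilon\le(K+2\Gamma)\mu.\qquad\square \tag{14}$$

In Mode I, (12) and (14) give the conclusions of Propositions 3 and 4 of [4] without the infinite inner loop. Compared with [13, 21], they need neither multipliers nor conditionally unbiased gradients. The iterates need not lie in $S$, but (13) makes their infeasibility an order of $\mu$ smaller than (12), even when the sets are tangent to infinite order.

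These bounds are asymptotic. We claim no transient rate that is uniform over the sets, and we do not know whether the cap and the leakage can be removed from Mode I.

The constant can be refined for small step-sizes. Let $b_k=\xi_k(w^*)$ and

$$K_*=\mathsf E\|b_0\|^2+2\sum_{j\ge1}\mathsf E\big(\|b_0\|\,\|\mathsf E(b_j|\mathcal F_0)\|\big). \tag{15}$$

**Proposition 5.** Take any sets satisfying (2), and let Assumption 1 or Assumption 2 hold. Then, in either mode,

$$\limsup_{\mu\to0}\ \frac1\mu\limsup_n\mathsf E_n(e^tRe)\le\frac{K_*}{2}. \tag{16}$$

The factor $1/2$ cannot be lowered, either for (10) or for the algorithm with exact projections. $\square$

When $(b_k)$ is a martingale difference sequence, the right-hand side is $\frac12\mathsf E\|b_0\|^2$, the classical first-order value for unconstrained LMS. The next result shows that Proposition 5 of [4] carries over as well.

**Proposition 6.** Take any sets satisfying (2), let Assumption 1 or Assumption 2 hold, and use either gain. Suppose that

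(i) $\sum_k\mu_k=+\infty$ and $\sum_k\mu_k^2<+\infty$;

(ii) $\eta_k>0$, $\eta_k\to0$, and $\mu_k/\eta_k\to0$.

Then $w_k\to w^*$ almost surely and in $\mathcal L^p$ for every $p\in\,]0,+\infty[$. $\square$

Under (i), the choice $\eta_k=\min\{1,\sqrt{\mu_k}\}$ satisfies (ii). So does the leakage of Mode I if $(\mu_k)$ is nonincreasing.

## THE CASE OF TRUNCATED PROJECTIONS

Let $M$ be the average of the projectors onto the constraint sets. The inner loop of [4], stopped after $\ell\ge2$ iterations, defines $\Pi_\ell v=v^\ell$, where

$$v^0=v,\qquad v^{i+1}=\frac{1}{i+1}v+\frac{i}{i+1}Mv^i. \tag{17}$$

The resulting adaptive algorithm is

$$w_{k+1}=\Pi_\ell\big(w_k-\mu\nabla\Theta_k(w_k)\big). \tag{18}$$

**Proposition 7.** Take any sequences $\mu_j\to0$ and $\beta_j\to0$ in $]0,1]$, and any integers $\ell_j\ge2$. There are two intersecting compact convex sets in $\mathbb R^2$, and bounded i.i.d. data $(X_k,Y_k)$, with the following property. For all large $j$, algorithm (18) with $\mu=\mu_j$, $\ell=\ell_j$, and $w_0=w^*$ satisfies

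$$\liminf_n\frac1n\sum_{k<n}\mathsf E\|w_k-w^*\|^2\ge\beta_j.\qquad\square$$

Thus no rule for choosing $\ell$ from $\mu$ guarantees any rate of decay in $\mu$. On the same sets, (10) achieves (12) with two projections per sample.

## PROOFS

### Proof of Proposition 1

Take two pairs $(z,a)$ and $(z',a')$, and denote by $\Delta$ the difference between corresponding quantities. Put $u=z-w$, so that $T=u+p$. Firm nonexpansiveness of the two projectors gives

$$\langle\Delta u,\Delta w\rangle\ge0,\qquad\langle\Delta s-\Delta u-\Delta a,\Delta p\rangle\ge0.$$

Hence

$$\langle\Delta s,\Delta T\rangle\ge\langle\Delta u,\Delta p+\Delta s\rangle+\langle\Delta a,\Delta p\rangle\ge\langle\Delta a,\Delta w-\Delta s\rangle.$$

Since $\Delta z=\Delta T+\Delta s$, it follows that

$$\|\Delta T\|^2\le\|\Delta z\|^2-\|\Delta s-\Delta a\|^2+\|\Delta a\|^2-2\langle\Delta a,\Delta w\rangle. \tag{19}$$

Item (i) follows from the nonexpansiveness of $P_C$. In (ii), $\Delta a=A\Delta w$ and $\|A\Delta w\|^2\le2\langle A\Delta w,\Delta w\rangle$. Thus $\|\Delta T\|\le\|\Delta z\|$, and (ii) follows because $Q$ is nonexpansive.

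For (iii), apply (19) with $(z',a')=(x,0)$, for which $T=w'=x$ and $s'=0$. Also,

$$\Big\|\frac{w}{1+\mu}-x\Big\|^2\le\|w-x\|^2+4L^2\mu\le\|z-x\|^2-\|z-w\|^2+4L^2\mu.$$

Convexity of the squared norm yields (8). $\square$

### Proof of Proposition 2

We have $\mathsf Ew^n\in S_0$ and $\mathsf Ep^n\in C$. Every cluster point of the bounded sequence $(\mathsf Ew^n)$ therefore lies in $S$, which proves the first claim.

Fix a point in the relative interior of $S$. For $0\le i\le m$, let $F_i$ be the face of $S_i$ that contains this point in its relative interior. Each $F_i$ is closed and contains $S$ [16, Theorems 18.1 and 18.2], so $\bigcap_iF_i=S$. Finitely many closed convex subsets of $\mathbb R^N$ whose relative interiors meet are linearly regular on bounded sets [2]. Hence, for some $\kappa_0$,

$$(\forall w\in S_0)\quad d_S(w)\le\kappa_0\max_id_{F_i}(w).$$

Next, an integrable random point $v$ of $S_i$ with $\mathsf Ev\in F_i$ lies in $F_i$ almost surely. Otherwise, some closed ball $B$ disjoint from $F_i$ has $\mathsf P(v\in B)>0$. This probability is less than one, since $\mathsf Ev\notin B$. Then $\mathsf Ev$ is a strict convex combination of the points $\mathsf E(v|v\in B)$ and $\mathsf E(v|v\notin B)$ of $S_i$. As $F_i$ is a face, the first of these lies in $F_i\cap B$, a contradiction.

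Now pass to a subsequence along which $\mathsf Ed_S^2(w^n)$ tends to its upper limit and $(w^n,p^n)$ converges in law to some $(w,p)$. By uniform integrability, $\mathsf Ew=\mathsf Ep_1=\dots=\mathsf Ep_m$. This common mean lies in $S$, hence in every $F_i$. Thus $w\in F_0$ and $p_i\in F_i$ almost surely, so $d_S(w)\le\kappa_0\sqrt m\,\|w-p\|$. Since $d_S^2$ is bounded and continuous on $S_0$, Fatou's lemma gives (9) with $\kappa=\kappa_0\sqrt m$. $\square$

### Proof of Propositions 3 and 4

Put

$$s_k=w_k-p_k,\qquad\varphi_k=\mathsf E\|z_k-w^*\|^2,\qquad J_k=\|s_k-a_k\|^2-\|a_k\|^2+2\langle a_k,e_k\rangle.$$

Since $\|T(z,a)-w^*\|\le\|z-w^*\|+\|a\|$ and $\|a_k\|\le\mu G_k$, both $z_k$ and $s_k$ are square integrable. Moreover, $\mathsf EJ_k$ is bounded below uniformly in $k$. By (8),

$$\varphi_{k+1}\le\varphi_k-\eta_k\mathsf E\|z_k-w_k\|^2-(1-\eta_k)\mathsf EJ_k+4L^2\mu\eta_k. \tag{20}$$

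*Step 1: two balance relations.* We show that

$$\limsup_n\mathsf E_nJ\le0\qquad\text{and}\qquad\mathsf E_ns\to0. \tag{21}$$

In Mode II, summing (20) gives $n\mathsf E_nJ\le\varphi_0$ and $\varphi_n=O(n)$. Moreover, $n\mathsf E_ns=z_0-\mathsf Ez_n=O(\sqrt n)$. This proves (21).

In Mode I, we use the following fact twice. If $x_k\ge0$, $c\in\,]0,1]$, and $x_{k+1}\le(1-c\eta_k)x_k+O(\eta_kk^\theta)$, then $x_k=O(k^\theta)$. This follows by induction, because $(1+1/k)^\theta=1+o(\eta_k)$.

Since $\|z_k-w_k\|^2\ge\frac12\|z_k-w^*\|^2-4L^2$, inequality (20) gives $\varphi_{k+1}\le(1-\eta_k/2)\varphi_k+O(1)$. Hence $\varphi_k=O(k^{1/2})$.

Let $(z_k')$ be generated from $z_0$ with the same leakages, but with the data $(\underline X_{k+1},Y_{k+1})$ at step $k$. By stationarity, $z_k'$ has the law of $z_k$. Set $D_k=\|z_{k+1}-z_k'\|_{\mathcal L^2}$. The points $z_{k+2}$ and $z_{k+1}'$ are computed from $z_{k+1}$ and $z_k'$ with the same data, and with leakages $\eta_{k+1}$ and $\eta_k$. The cap makes Proposition 1(ii) applicable to $A=\gamma_{k+1}\underline X_{k+1}\underline X_{k+1}^t$. Therefore

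$$D_{k+1}\le\Big(1-\frac{\mu\eta_k}{1+\mu}\Big)D_k+(\eta_k-\eta_{k+1})\Big\|T(z_{k+1},a_{k+1})-\frac{w_{k+1}}{1+\mu}\Big\|_{\mathcal L^2}.$$

The last term is $O(k^{-3/2}k^{1/4})=O(\eta_kk^{-3/4})$, so $D_k=O(k^{-3/4})$. Consequently,

$$|\varphi_{k+1}-\varphi_k|\le D_k\big(\varphi_k^{1/2}+\varphi_{k+1}^{1/2}\big)\to0,$$

and (20) gives the first part of (21). For the second part, take expectations in

$$(1-\eta_k)s_k=z_k-z_{k+1}+\eta_k\Big(\frac{w_k}{1+\mu}-z_k\Big).$$

The mean of the right-hand side has norm at most $D_k+O(\eta_kk^{1/4})$, which tends to zero.

*Step 2: correlation between the filter and the current data.* Define the random quadratic functions

$$q_k(w)=\langle\xi_k(w),w-w^*\rangle,\qquad\tilde q_k(w)=2(\Theta_k-\Theta)(w)-2(\Theta_k-\Theta)(w^*).$$

They are centered at each deterministic $w$. Their gradients are $2\xi_k(w)-\xi_k(w^*)$ and $2\xi_k(w)$, respectively.

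For $0\le j\le k$, let $w_k^j$ be the filter obtained at time $k$ when, in the last $j$ steps of (10), the vector $a$ is replaced by $\mu\nabla\Theta$ evaluated at the current filter. Thus $w_k^0=w_k$, while $w_k^k$ is deterministic. Put $\nu_l=a_l-\mu\nabla\Theta(w_l)$.

For $j\ge1$, the filters $w_k^{j-1}$ and $w_k^j$ are $\mathcal F_{k-j}$-measurable. Their trajectories coincide up to $z_{k-j}$. At the next step they use vectors $a$ that differ by $\nu_{k-j}$, and afterwards they undergo the same deterministic maps. These maps are nonexpansive by Proposition 1(ii) with $A=\mu R$. By Proposition 1(i),

$$\|w_k^{j-1}-w_k^j\|\le\|\nu_{k-j}\|\le\mu G_{k-j}.$$

Let $v_k^j\in S_0$ be the midpoint of these two filters, and let $\xi_{k,j}$ be the affine map $\mathsf E(\xi_k(\cdot)|\mathcal F_{k-j})$. The increment of a quadratic function is given exactly by its gradient at the midpoint. Telescoping and conditioning thus yield

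$$\mathsf Eq_k(w_k)=\sum_{j=1}^k\mathsf E\big\langle2\xi_{k,j}(v_k^j)-\xi_{k,j}(w^*),\ w_k^{j-1}-w_k^j\big\rangle. \tag{22}$$

By stationarity, the $j$th term has modulus at most $3\mu\mathsf EG_0H_j$. The same argument applies to $\tilde q_k$. Hence, for every $k$,

$$|\mathsf Eq_k(w_k)|\le3\mu\Gamma,\qquad|\mathsf E\tilde q_k(w_k)|\le2\mu\Gamma. \tag{23}$$

*Step 3: conclusion.* By (11),

$$2\langle a_k,e_k\rangle\ge2\mu\big(e_k^tRe_k+\langle g,e_k\rangle+q_k(w_k)\big)-\mu^2\|\underline X_k\|^2G_k\|e_k\|. \tag{24}$$

We have $\|\underline X_k\|^2\|e_k\|\le2G_k$ and $\|a_k\|\le\mu G_k$. Combining (21), (23), and (24) gives

$$\limsup_n\mathsf E_n\big(\|s-a\|^2+2\mu\,e^tRe+2\mu\langle g,e\rangle\big)\le\mu^2K. \tag{25}$$

As $\langle g,e_k\rangle$ is bounded, so is $\mathsf E_n\|s\|^2$. We may therefore apply Proposition 2 to $(w_k,p_k)$, taken at time $n$ in Mode I and at an independent uniform time in $\{0,\dots,n-1\}$ in Mode II. It gives $d_S(\mathsf E_nw)\to0$, whence

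$$\liminf_n\mathsf E_n\langle g,e\rangle\ge0. \tag{26}$$

Now (25) and (26) yield

$$\limsup_n\mathsf E_n(e^tRe)\le\mu K/2,\qquad\limsup_n\mathsf E_n\|s-a\|^2\le\mu^2K.$$

The first inequality proves (12). The second gives $\limsup_n\mathsf E_n\|s\|^2\le2\mu^2(K+\mathsf EG_0^2)\le3\mu^2K$, and (13) follows from (9). Finally,

$$\epsilon_k=e_k^tRe_k+2\langle g,e_k\rangle+\tilde q_k(w_k),$$

so (14) follows from (23), (25), and (26). $\square$

### Proof of Proposition 5

Write $\Lambda(V)=\limsup_{\mu\to0}\limsup_n\mathsf E_nV$. This quantity is unaffected by a fixed time shift of a bounded sequence, and (12) gives $\Lambda(\|e\|)=0$.

Suppose that $V\ge0$ is uniformly bounded with $\Lambda(V)=0$, and that $W\ge0$ is stationary, integrable, and does not depend on $\mu$. Truncating $W$ shows that $\Lambda(WV)=0$. In particular, $\Lambda(\|\underline X\|^2G\|e\|)=0$ and $\Lambda(\omega^2)=0$, where

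$$\omega_k=G_k\big(\|e_k\|/L+1_{\{\mu\|\underline X_k\|^2>2\}}\big).$$

Both $\|a_k/\mu-g-b_k\|$ and $\|\nu_k/\mu-b_k\|$ are at most $\omega_k$. Hence

$$\|s_k-a_k\|^2-\|a_k\|^2\ge-\|a_k-\mu g\|^2-2\mu\langle s_k,g\rangle\ge-\mu^2(\|b_k\|+\omega_k)^2-2\mu\langle s_k,g\rangle.$$

Adding (24), and using (21) and (26), we obtain

$$2\Lambda(e^tRe/\mu)\le\mathsf E\|b_0\|^2+2\Lambda(-q(w)/\mu).$$

Fix $j$ and put $H_{k,j}=\sup_{\|w\|\le L}\|\xi_{k,j}(w)\|$, a square integrable shift of $H_j$. The linear part of $\xi_{k,j}$ has norm at most $H_{k,j}/L$. The $j$th term of (22), divided by $\mu$, therefore has modulus at most

$$\mathsf E\big((\|b_{k-j}\|+\omega_{k-j})\,\|\mathsf E(b_k|\mathcal F_{k-j})\|\big)+\frac2L\,\mathsf E\big(G_{k-j}H_{k,j}\|v_k^j-w^*\|\big).$$

We have $\|v_k^j-w^*\|\le\min\{2L,\ \|e_k\|+\mu\sum_{i=1}^jG_{k-i}\}$. In the iterated limit, this bound on the $j$th term thus reduces to $\mathsf E(\|b_0\|\,\|\mathsf E(b_j|\mathcal F_0)\|)$. The terms are dominated by the summable sequence $3\mathsf EG_0H_j$, and (16) follows.

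For sharpness, take $N=1$, $X_k=1$, all $S_i=[-1,1]$, and $z_0=0$. Let $(Y_k)$ be the stationary symmetric Markov chain on $\{-1,1\}$ with $\mathsf E(Y_1|Y_0)=\vartheta Y_0$, where $0\le\vartheta<1$. Then $w^*=0$ and $K_*=(1+\vartheta)/(1-\vartheta)$. For $\mu\le1$, Mode II and the exactly projected algorithm both reduce to $w_{k+1}=(1-\mu)w_k+\mu Y_k$. Its limiting second moment is

$$\frac{\mu}{2-\mu}\cdot\frac{1+\vartheta(1-\mu)}{1-\vartheta(1-\mu)}\sim\frac{\mu K_*}{2}.$$

The vanishing leakage of Mode I does not change this limit. $\square$

### Proof of Proposition 6

We argue on time windows, in the manner of [12]. For centered, square integrable, adapted $V_k$ with partial sums $\Sigma_k$, the inequality of [8, Proposition 1] reads

$$\mathsf E\max_{k\le n}(\Sigma_k)_+^2\le4\sum_{k\le n}\mathsf EV_k^2+8\sum_{k<n}\mathsf E|V_k\mathsf E(\Sigma_n-\Sigma_k|\mathcal F_k)|.$$

Apply it to $V_k=\pm\mu_k\zeta_k$ for $k\ge k_0$, with $\zeta$ as in (4). The right-hand side is $O(\sum_{k\ge k_0}\mu_k^2)$, so $\sum_k\mu_k\zeta_k$ converges almost surely. We use this for $G_k-\mathsf EG_0$ and for the coefficients of $\xi_k$. Also, $\sum_k\mu_k^2G_k^2<+\infty$ almost surely, so the cap is eventually inactive. Fix a sample path with these properties.

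Let $\psi(z)=\|z-Qz\|^2+d_C^2(Qz)$. This function is continuous and coercive, and it vanishes exactly on $S$. In (8), use $\|s\|^2-2\langle s,a\rangle\ge\frac12\|s\|^2-2\|a\|^2$ and $\|s\|\ge d_C(w)$. For large $k$ we have $\eta_k\le1/3$ and, for all $x\in S$,

$$\|z_{k+1}-x\|^2\le\|z_k-x\|^2-\eta_k\psi(z_k)-2\mu_k\langle\nabla\Theta_k(w_k),w_k-x\rangle+\theta_k, \tag{27}$$

where $\theta_k=2\mu_k^2G_k^2+4L\eta_k\mu_k(G_k+L)$.

Fix $0<\tau\le\min\{1,1/\lambda_1\}$. Partition $\mathbb N$ into consecutive windows $I_l=[k_l,k_{l+1}[$ with $\sum_{I_l}\mu_k\to\tau$. As $l\to+\infty$,

$$\sum_{I_l}\mu_kG_k\to\tau\mathsf EG_0,\qquad\sum_{I_l}\theta_k\to0,\qquad\sum_{I_l}\eta_k\to+\infty,\qquad\sup_{\|w\|\le L}\Big\|\sum_{I_l}\mu_k\xi_k(w)\Big\|\to0.$$

Below, $c,c',c''$ are constants independent of $\tau$, and $l$ is large. For $k_l\le k\le k'\le k_{l+1}$ and $x\in S$, (27) gives

$$\|z_{k'}-x\|^2\le\|z_k-x\|^2-\sum_{i=k}^{k'-1}\eta_i\psi(z_i)+c\tau. \tag{28}$$

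If $d_S^2(z_k)<\tau$ for some $k\in I_l$, then (28) gives $d_S^2(z_{k_{l+1}})\le(c+1)\tau$. Otherwise, $\psi(z_k)$ exceeds a positive constant depending only on $\tau$ and the sets throughout $I_l$, and (28) gives $d_S^2(z_{k_{l+1}})\le d_S^2(z_{k_l})-1$. Hence $d_S^2(z_{k_l})\le(c+1)\tau$ eventually.

Let $x_l$ be the projection of $z_{k_l}$ onto $S$. By (28),

$$(\forall k\in I_l)\quad\|w_k-x_l\|^2\le\|z_k-x_l\|^2\le(2c+1)\tau.$$

The function $w\mapsto\langle\nabla\Theta_k(w),w-w^*\rangle$ is $3G_k$-Lipschitz on $S_0$. Therefore

$$\sum_{I_l}\mu_k\langle\nabla\Theta_k(w_k),e_k\rangle\ge\tau\langle\nabla\Theta(x_l),x_l-w^*\rangle-c'\tau^{3/2}\ge\tau\lambda_1\|x_l-w^*\|^2-c'\tau^{3/2}.$$

Set $Z_l=\|z_{k_l}-w^*\|^2$, so that $Z_l\le2\|x_l-w^*\|^2+2(c+1)\tau$. Summing (27) over $I_l$ with $x=w^*$ yields

$$Z_{l+1}\le(1-\lambda_1\tau)Z_l+c''\tau^{3/2}.$$

Together with (28), this gives $\limsup_k\|z_k-w^*\|^2\le c''\sqrt\tau/\lambda_1+c\tau$. Letting $\tau\to0$ shows that $w_k=Qz_k\to w^*$. Convergence in $\mathcal L^p$ follows from $\|e_k\|\le2L$. $\square$

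### Proof of Proposition 7

Let the $X_k$ be independent symmetric signs, and take $Y_k=X_k$ and $N=2$. With $u=(1,0)$, we have

$$\nabla\Theta_k(w)=\underline X_k\underline X_k^t(w-u),\qquad\mathsf E(\underline X_k\underline X_k^t|\mathcal F_{k-1})=I.$$

Let $f:[0,1]\to[0,1]$ be continuous, convex, and zero only at $0$. Take the sets $[0,1]\times\{0\}$ and $\{(x,y):0\le x\le1,\ f(x)\le y\le1\}$. Their intersection is $\{0\}$, so $w^*=0$.

Suppose that $\mu\le1$ and that $t\in\,]0,1]$ satisfies $\ell f(t)\le\mu^2$. Put $c=(t,0)$. Then $\|Mc-c\|\le f(t)$. By induction in (17), $\Pi_\ell$ is nonexpansive and $\|\Pi_\ell c-c\|\le\ell f(t)\le\mu^2$.

Let $v_k=w_k-\mu\nabla\Theta_k(w_k)$. We have $\|v_k-u\|\le\|w_k-u\|$, and $M$ takes its values in $[0,1]^2$. Starting from $w_0=0$, it follows that $\|w_k-u\|\le\sqrt2$ for all $k$. Consequently $\|v_k-c\|\le3$ and $\|\nabla\Theta_k(w_k)\|^2\le8$. Hence

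$$\mathsf E\|w_{k+1}-c\|^2\le\mathsf E(\|v_k-c\|+\mu^2)^2\le\mathsf E\|w_k-c\|^2-2\mu\mathsf E\langle w_k-u,w_k-c\rangle+15\mu^2.$$

Since $\langle w-u,w-c\rangle\ge t-2\|w\|$, averaging over $k$ gives

$$\liminf_n\frac1n\sum_{k<n}\mathsf E\|w_k\|\ge\frac t2-4\mu. \tag{29}$$

Now set $t_j=2\sqrt{\beta_j}+8\mu_j$, which tends to zero, and define

$$f(x)=\sum_{l\ge1}c_l\,(x-1/l)_+,\qquad c_l=2^{-l}\min\big(\{1\}\cup\{\mu_j^2/\ell_j:t_j>1/l\}\big).$$

Each minimum is over a finite set, so $c_l>0$ and $f$ is admissible. Whenever $t_j\le1$, we have $\ell_jf(t_j)\le\mu_j^2$. The claim follows from (29) and Jensen's inequality. $\square$
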